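\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{The Failure Probability of Random Linear Network Coding at a Sink Node: A Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding needs no coordination between nodes, at
the price that a sink may be unable to decode. For single source
acyclic networks with independent uniform coding coefficients, Guang
and Fu gave a tight upper bound on the probability of this failure, by
following the rank of the code through a sequence of cuts. In this
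paper, we prove the same bound without cuts. A failure makes one square
matrix singular, and this matrix is a random block diagonal matrix
minus a fixed one. Gaussian elimination then gives the bound, one
factor for each pivot. The same proof applies to networks with cycles
when every channel has unit delay. We also include short proofs of
tightness and of the lower bound stated by Guang and Fu, both for
acyclic networks.
\end{abstract}

\section{Introduction}
Ahlswede \emph{et al.} \cite{ACLY} showed that coding inside a network
lets a source multicast at the rate of the smallest minimum cut. Linear
codes reach this rate, by Li \emph{et al.} \cite{LYC}, and Koetter and
M\'edard \cite{KM} described such codes by transfer matrices. Ho
\emph{et al.} \cite{Ho} chose the coding coefficients at random and
bounded the probability of failure. Their bounds were sharpened by
Balli, Yan, and Zhang \cite{BYZ}.

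For a single sink, Guang and Fu \cite[Theorem 2]{GF10} obtained a tight
bound in terms of any family of channel-disjoint paths to that sink.
Their proof uses the cuts of \cite{BYZ}. It moves a cut along the paths
in topological order, splits each cut into two parts, and argues that
the events ``this cut has full rank'' can be chained. Each transition
probability comes from a lemma on random vectors in a pair of
subspaces, which is stated there without proof. The same method is used
in \cite{GF13}, and it is the only route to this bound that we have
seen. (The subject is continued in \cite{LGF}, which we know only from
its abstract.)

In this paper, we prove the full bound by treating the network as one
system of linear equations and eliminating its unknowns. The only
probability that we need is that of a uniform random vector being equal
to a given vector.

The idea of testing decodability by one large matrix is due to Ho
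\emph{et al.} \cite{Ho}, who used the Edmonds matrix. Tauste Campo and
Grant \cite{TG} studied submatrices and Schur complements of that
matrix. Both papers use Schwartz--Zippel estimates, which for one sink
and a field of size $q$ give a factor $1-1/q$ per channel. We reach the
sharp factors by grouping the coefficients of each node into a block
and choosing the pivot freely within it. The closest result to our
Lemma~\ref{lem} is that of Salmond \emph{et al.}
\cite[Theorem 2]{SGGC}, who obtain the same product for matrices whose
entries are independent and either uniform or identically zero. We need
arbitrary constants outside the blocks. For blocks of size one, the
lemma is the familiar fact about perturbing the diagonal of a matrix.
None of these results is used in our proofs.

\section{Linear Network Coding and Preliminaries}
Let $G=(V,E)$ be a finite acyclic directed graph, in which parallel
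channels are allowed. It has one source $s$ with no incoming channels,
a set $T$ of sinks with no outgoing channels, and a set $J$ of internal
nodes. We write $In(v)$ for the set of channels entering a node $v$.

Let $\mF$ be a field with $q$ elements. A message is a row vector
$X\in\mF^w$. It reaches the source on $w$ imaginary channels,
$In(s)=\{d_1,\dots,d_w\}$, which carry the symbols $U_{d_i}=X_i$. A
channel $e\in E$ leaving $v$ carries
\begin{equation}\label{code}
U_e=\sum_{d\in In(v)}k_{d,e}U_d .
\end{equation}
The coefficients $k_{d,e}$ are independent and uniform in $\mF$. A sink
$t$ receives $(U_e:e\in In(t))=XF_t$, where the matrix $F_t$ depends
only on the coefficients.

\begin{defn}
The sink $t$ \emph{fails} if $\Rank(F_t)<w$, that is, if some nonzero
message produces only zeros on $In(t)$. The probability of this event
is denoted by $P_{e_t}$.
\end{defn}

We assume $1\le w\le C_t$, where $C_t$ is the least number of channels
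meeting all paths from $s$ to $t$. By Menger's theorem, there are then
$w$ channel-disjoint paths from $s$ to $t$. Finally, put
$$\pi(m)=\prod_{i=1}^{m}\left(1-q^{-i}\right),\qquad \pi(0)=1 .$$

\section{The Upper Bounds on the Failure Probability at a Sink Node}
We begin with a lemma on matrices.

\begin{lemma}\label{lem}
Let $K=\diag(K_1,\dots,K_b)$, where $K_j$ is an $m_j\times m_j$ block
and all entries of the blocks are independent and uniform in $\mF$. Let
$A$ be any fixed matrix of the same size, over $\mF$ or an extension
field. Then
$$\Pr(K-A\text{ is nonsingular})\ \ge\ \prod_{j=1}^{b}\pi(m_j).$$
\end{lemma}

\begin{IEEEproof}
We use induction on the size. The empty matrix is nonsingular, and
empty blocks can be dropped, so let $m_1\ge1$. At most one value of the
first column of $K_1$ makes the top $m_1$ entries of the first column
of $K-A$ all zero. So with probability at least $1-q^{-m_1}$, one of
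these entries can serve as a pivot.

Condition on such a first column, choose the pivot, and condition on
its row too. Clear the rest of the column by row operations, which only
add constants to the entries, and delete the row and column of the
pivot. What remains is $K'-A'$, where $A'$ is fixed and $K'$ has
independent uniform blocks of sizes $m_1-1,m_2,\dots,m_b$. It is
nonsingular exactly when $K-A$ is. Since
$\pi(m_1)=(1-q^{-m_1})\pi(m_1-1)$, the induction is complete.
\end{IEEEproof}

Choose any $w$ channel-disjoint paths from $s$ to $t$. Let $\mP$
consist of their channels and the imaginary channels, and let $W$ be
the set of their nodes other than $t$. For $v\in W$, let $m_v$ be the
number of these paths that contain $v$. Thus $m_v$ channels of $\mP$
enter $v$, and $m_v$ leave it.

\begin{thm}[Guang and Fu \cite{GF10}]\label{main}
For every such choice of paths,
$$P_{e_t}\ \le\ 1-\prod_{v\in W}\prod_{i=1}^{m_v}\left(1-\frac1{q^{i}}\right).$$
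\end{thm}

\begin{IEEEproof}
For $v\in W$, let $K_v=(k_{d,e})$ be the $m_v\times m_v$ matrix in
which $d\in\mP$ enters $v$ and $e\in\mP$ leaves $v$. Put
$K=\diag(K_v:v\in W)$, and condition on all coding coefficients outside
these blocks.

Put zeros on the channels of $\mP$ entering $t$, and a row vector $u$
of unknown symbols on the other channels of $\mP$, which index the rows
of $K$. As $G$ is acyclic, the equations (\ref{code}) with $e\notin\mP$
determine all remaining symbols, and they involve no entry of $K$. So
every symbol is a fixed linear form in $u$. The equation (\ref{code})
of a channel $e\in\mP$ leaving $v$ reads
\begin{equation}\label{sys}
\sum_{d\in In(v)\cap\mP}k_{d,e}U_d
\;=\;U_e-\sum_{d\in In(v)\setminus\mP}k_{d,e}U_d .
\end{equation}
The left side is $(uK)_e$ and the right side is a fixed linear form in
$u$. Together these equations say $uK=uA$, with $A$ fixed.

If $t$ fails, a nonzero message produces only zeros on $In(t)$. Its
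symbols give a solution $u$, which is nonzero because it contains the
message. Hence $K-A$ is singular. By Lemma~\ref{lem}, this has
probability at most $1-\prod_{v\in W}\pi(m_v)$, whatever the values on
which we conditioned.
\end{IEEEproof}

\begin{rem}
This is exactly the bound of \cite[Theorem 2]{GF10}. There $W$ is
listed in topological order as $i_0=s,i_1,\dots,i_r$, and the inner
product runs up to $w-|CUT^{out}_{t,k}|$. The set $CUT_{t,k}$ contains,
from each path preceded by its imaginary channel, the first channel
whose head is not among $i_0,\dots,i_{k-1}$. Its subset
$CUT^{out}_{t,k}$ consists of the channels that do not enter $i_k$, one
for each path avoiding $i_k$. So $w-|CUT^{out}_{t,k}|=m_{i_k}$.
\end{rem}

\begin{eg}
The part of the butterfly network that feeds one sink $t$ has the
channels $sa,sb,at,ac,bc,cg,gt$. Take the paths $s,a,t$ and
$s,b,c,g,t$. With rows $d_1,d_2,sa,sb,bc,cg$ and columns
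$sa,sb,at,bc,cg,gt$,
$$K-A=\begin{pmatrix}
\ast&\ast&0&0&0&0\\
\ast&\ast&0&0&0&0\\
-1&0&\ast&0&\alpha&0\\
0&-1&0&\ast&0&0\\
0&0&0&-1&\ast&0\\
0&0&0&0&-1&\ast
\end{pmatrix},$$
where the stars are the entries of the blocks and
$\alpha=k_{sa,ac}\,k_{ac,cg}$. The block sizes are $2,1,1,1,1$, so
$P_{e_t}\le1-\pi(2)\pi(1)^4$.
\end{eg}

The other upper bounds of \cite{GF10} follow at once.

\begin{corollary}\label{cor}
Let $r$ be the number of internal nodes on the chosen paths, and let
$R_t$ be its minimum over all choices. Then
$$P_{e_t}\le1-\pi(w)^{R_t+1}\le1-\pi(w)^{r+1}\le1-\pi(w)^{|J|+1}.$$
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{main} to paths attaining $R_t$, and use
$\pi(m_v)\ge\pi(w)$ and $R_t\le r\le|J|$.
\end{IEEEproof}

\begin{rem}[Tightness]
Equality holds in Theorem~\ref{main} whenever every channel of $G$ lies
on the chosen paths. In that case a nonzero solution $u$ of (\ref{sys})
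satisfies all of (\ref{code}) and gives zeros on all of $In(t)$. Its
message is nonzero, since the zero message produces only zeros. So $t$
fails exactly when $K-A$ is singular. The right side of (\ref{sys}) is
now just $U_e$, so $A$ is strictly block triangular when $W$ is in
topological order, and $\det(K-A)=\prod_v\det K_v$. The blocks are
independent, and one of size $m$ is nonsingular with probability
$q^{-m^2}\prod_{j=0}^{m-1}(q^m-q^j)=\pi(m)$.

The plait networks of \cite{GF10}, which are chains of nodes with $w$
parallel channels between neighbors, are the case in which every $m_v$
equals $w$. They attain all the bounds of Corollary~\ref{cor}.
\end{rem}

The proof of Theorem~\ref{main} puts no order on the nodes of $W$. It
therefore survives when there is no topological order along which to
move a cut.

\begin{rem}[Cycles]
Allow $G$ to have cycles, and give every channel unit delay as in
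\cite{KM}. The symbols now lie in the field $\mF(z)$ of rational
functions, the right side of (\ref{code}) is multiplied by $z$, and $t$
fails if $\Rank(F_t)<w$ over $\mF(z)$. The coefficients remain
independent and uniform in $\mF$. Then Theorem~\ref{main} holds for any
$w$ channel-disjoint simple paths from $s$ to $t$.

Indeed, the equations of any set of channels determine their symbols
linearly from the other symbols, because their matrix has the form
$I-zN$ with $N$ over $\mF$, and $\det(I-zN)$ has constant term $1$.
This defines $F_t$ and replaces the one use of acyclicity in the proof.
In (\ref{sys}) the term $U_e$ becomes $z^{-1}U_e$. So $A$ is a fixed
matrix over $\mF(z)$, and Lemma~\ref{lem} applies as before.
\end{rem}

\section{The Lower Bound on the Failure Probability}
We return to acyclic networks. The following bound is stated in
\cite{GF10} without proof. It is independent of the previous section,
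and we prove it for completeness.

\begin{thm}
With $\delta_t=C_t-w$, we have $P_{e_t}\ge q^{-(\delta_t+1)}$.
\end{thm}

\begin{IEEEproof}
Reveal the coefficients channel by channel, in topological order. Let
$c_1,\dots,c_{C_t}$, in this order, be channels meeting every path from
$s$ to $t$. Just before $c_w$ is revealed, choose a nonzero message
that produces zeros on $c_1,\dots,c_{w-1}$. One exists, since these are
only $w-1$ linear conditions.

For each $j\ge w$, given everything revealed earlier, the symbol that
this message produces on $c_j$ is a linear form in new uniform
coefficients. It vanishes with probability at least $1/q$. So all the
$c_j$ carry zero with probability at least $q^{-(\delta_t+1)}$. Then
$t$ fails, because a nonzero symbol on $In(t)$ could be traced back to
$s$ along a path of nonzero symbols.
\end{IEEEproof}

\begin{rem}
Let $G$ consist of $C_t$ parallel channels from $s$ to $t$. A union
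bound over the one-dimensional subspaces of $\mF^w$ gives
$$P_{e_t}\le\frac{q^w-1}{q-1}\,q^{-C_t}<\frac{q}{q-1}\,q^{-(\delta_t+1)} .$$
So the lower bound is asymptotically tight as $q\to\infty$.
\end{rem}

\section{Conclusion}
The bound of Guang and Fu follows from one fact about matrices:
subtracting a fixed matrix from a uniform block diagonal matrix cannot
make it more likely to be singular. The chosen paths supply the blocks,
and the rest of the network enters only through the fixed matrix. For
this reason the proof needs no cuts, no subspaces, and no information
about the rank of the code at intermediate nodes.

\end{document}
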